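# Coordinate splitting for centroidal Voronoi tessellations: universal lower bounds and the extremality of the honeycomb

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Newton systems for centroidal Voronoi tessellations (CVT) are often solved, or preconditioned, one coordinate at a time. We ask how well this can work on the most favourable tessellation. Our bounds concern all CVTs with positive semidefinite Hessian, for a positive $C^2$ density on a convex domain or a flat torus, and hold up to errors proportional to the largest cell diameter. In the plane, when the Hessian is definite, the coordinate block Gauss–Seidel factor is at least $9/64$ for every choice of axes and at least $25/64$ for some choice. A preconditioner applying one scalar operator to both coordinates has condition number at least $13/3$. The periodic honeycomb shows that $25/64$ and $13/3$ are sharp. In dimension $N$, every coordinatewise block diagonal preconditioner has condition number at least an explicit constant asymptotic to $N/(2\log N)$. The proofs rest on a simplex bound for the second moments of Voronoi faces.

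KEY WORDS: centroidal Voronoi tessellations; Newton's method; block Gauss–Seidel method; preconditioning; Delaunay triangulation; simplex bound

## 1. INTRODUCTION

Let $\rho$ be a density on an $N$-dimensional region $\Omega$. Generators $z_1,\dots,z_k$ divide $\Omega$ into Voronoi cells $V_1,\dots,V_k$, and the *Lloyd map* $T$ moves each generator to the $\rho$-weighted centroid of its cell. The fixed points of $T$ are the centroidal Voronoi tessellations. They are the critical points of the energy

$$E=\int_\Omega f\rho\,dy,\qquad f(y)=\min_i|y-z_i|^2$$

Reference [1] surveys their uses in quantization, clustering and mesh generation.

Lloyd's iteration $z\leftarrow T(z)$ [2] is slow for large $k$. Du and Emelianenko [3] therefore applied Newton's method to $z=T(z)$. Their Algorithm 3.1 sorts the unknowns by coordinate and treats $I-dT$ by block Gauss–Seidel (BGS), with algebraic multigrid for the scalar blocks. They justify this by the relatively small size of the off-diagonal blocks. The graph Laplacian preconditioner of Reference [4] also separates the coordinates.

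In elasticity this device is called displacement decomposition [5, 6], and its efficiency depends on the material. For a CVT the material is the tessellation itself, which suggests a question. *How weak can the coupling between coordinates be, and which tessellation makes it weakest?*

The closest results that we know concern particular lattices. Caglioti, Golse and Iacobelli [7] found the continuum energy of a deformed honeycomb. A ratio $13:3$ of longitudinal to transverse stiffness can be read from their Theorem 1.2. Luo and Xie [8] and Aydın and Iacobelli [9] proved stability of the body-centred cubic lattice, the former with a sharp Hessian bound. We know of no earlier lower bound for the coupling on general tessellations.

We prove such bounds for every CVT with positive semidefinite Hessian and small cells, assuming that $\Omega$ is convex or a flat torus and that $\rho$ is positive and $C^2$. No lattice structure, shape regularity or quasi-uniformity is needed. In the plane, for the worst choice of axes, the honeycomb is extremal. In high dimension, no choice of axes keeps the condition number of a decoupled preconditioner bounded independently of $N$.

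The main tool is an inequality between the size of Voronoi faces and the length of Delaunay edges, whose constant comes from the regular simplex. In this respect it resembles Rogers' packing bound [10] and the quantization bound conjectured by Conway and Sloane [11]. Its proof uses signed circumcentric decompositions, an idea found in References [12, 13].

Section 2 describes the splitting and tests it on waves. Section 3 proves the simplex bound. Section 4 contains the main theorems and examines their sharpness on the honeycomb and the $E_8$ lattice.

## 2. THE COORDINATE SPLITTING

### 2.1. Description of the algorithm

Throughout, $N\ge2$, $\Omega$ is a compact convex set with non-empty interior or a flat torus, and $\rho\in C^2(\Omega)$ is positive. Cells on a torus are lifted to $\mathbb R^N$. We consider a CVT with

$$h=\max_i\operatorname{diam}V_i\le h_0$$

The positive constants $h_0,c,C$ and those in $O(\cdot)$ depend only on $\Omega$, $\rho$ and, where one is used, a cutoff function. Note that $h\to0$ along any sequence with $E\to0$, such as the optimal quantizers.

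On an $(N-1)$-dimensional face $F=V_i\cap V_j$ put

$$\ell=|z_j-z_i|,\qquad n=\frac{z_j-z_i}{\ell},\qquad t=y-\frac{z_i+z_j}2$$

Then $t\perp n$, $\ell\le2h$ and $f=\ell^2/4+|t|^2\le h^2$.

Let $m_i=\int_{V_i}\rho$ and $A=\operatorname{diag}(m_i)(I-dT)$. This is half the Hessian of $E$. Writing $A[u]=u^{\mathsf T}Au$, the known derivative formulas [3, 14] give

$$A[u]=\sum_im_i|u_i|^2-\sum_F\frac1\ell\int_F\big((y-z_i)\cdot u_i-(y-z_j)\cdot u_j\big)^2\rho\tag{1}$$

The CVT is *stable* if $A\ge0$. Every local minimizer is stable.

An orthonormal frame $e=(e_1,\dots,e_N)$ splits $u$ into components $U^1,\dots,U^N\in\mathbb R^k$ and $A$ into blocks $A_{pq}$. For a stable CVT, let $\gamma(e)\in[0,1]$ be the least constant such that

$$|U^{\mathsf T}A_{12}V|\le\gamma(e)\sqrt{A_{11}[U]\,A_{22}[V]}\qquad\text{for all }U,V$$

This is the strengthened Cauchy–Schwarz constant [15]. It governs the following version of the scheme in Reference [3], in which the blocks are solved exactly.

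**Algorithm 2.1. BGS–Newton iteration ($N=2$)**

*Input:* $\Omega$, $\rho$, a frame $e$ and initial generators $z$.

*Output:* approximate generators of a CVT.

*Method:*
1. Partition $I-dT(z)$ by coordinates and let $M$ be its block lower triangular part.
2. Solve $Mu=T(z)-z$.
3. Replace $z$ by $z+u$ and repeat.

At a CVT with $A>0$, the linearized iteration has the same non-zero eigenvalues as $A_{22}^{-1}A_{21}A_{11}^{-1}A_{12}$. Its spectral radius is therefore $\gamma(e)^2$. For a lattice on a torus the same holds modulo translations.

More generally, call a symmetric matrix $P\ge0$ *decoupled* in $e$ if $P[u]=\sum_pP_p[U^p]$. Call it *scalar* if all the $P_p$ coincide, in which case it is decoupled in every frame. Let $\operatorname{cond}(P,A)$ be the infimum of $c_2/c_1$ over $0<c_1\le c_2$ with $c_1P\le A\le c_2P$. We may assume that it is finite.

If $u'$ is obtained by changing the signs of some components $U^p$ of $u$, then $P[u']=P[u]$ for decoupled $P$. Hence

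$$A[u]\le\operatorname{cond}(P,A)\,A[u']\tag{2}$$

Taking $u=(\lambda U,\pm V/\lambda,0,\dots,0)$, changing the second sign and optimizing in $\lambda$ gives

$$\operatorname{cond}(P,A)\ge\frac{1+\gamma(e)}{1-\gamma(e)}\tag{3}$$

### 2.2. Some technical lemmas

**Lemma 2.1**
Let $a$ be a unit vector and let $U\in\mathbb R^k$ vanish on the cells that meet $\partial\Omega$. For the displacement $(Ua)_i=U_ia$,

$$A[Ua]=\sum_F\frac{(U_i-U_j)^2}{\ell}\int_F\Big(\frac{\ell^2}4(n\cdot a)^2-(t\cdot a)^2\Big)\rho+O\big(E\max_iU_i^2\big)$$

*Proof*
Put $p_i=(y-z_i)\cdot a$. On a face, $p_i-p_j=\ell\,n\cdot a$ and $p_ip_j=(t\cdot a)^2-\ell^2(n\cdot a)^2/4$. Insert

$$(p_iU_i-p_jU_j)^2=p_ip_j(U_i-U_j)^2+(p_i-p_j)(p_iU_i^2-p_jU_j^2)$$

into (1). The first term gives the stated sum. By the divergence theorem, the second contributes

$$-\sum_iU_i^2\Big(m_i+\int_{V_i}p_i\,(a\cdot\nabla\log\rho)\,\rho\Big)$$

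The masses cancel. Since $\int_{V_i}p_i\rho=0$, we may subtract $\nabla\log\rho(z_i)$ in the last integral, which is then $O(\int_{V_i}f\rho)$. □

A *cutoff* is a smooth function $0\le\chi\le1$ supported in a closed ball $B$ whose concentric double $2B$ lies in the interior of $\Omega$ (or embeds in the torus). Put $\phi=\chi^2\rho$. On the union of the faces define the measure $d\nu=\ell\phi\,dS$, and set

$$X=\int|t|^2\,d\nu,\qquad Y=\int\frac{\ell^2}4\,d\nu$$

**Lemma 2.2**
We have $\sum_F\int_F\ell f\le CE$ and $X+Y=(N+2)\int f\phi+O(hE)$. There is a finite family of cutoffs, depending only on $\Omega$ and $\rho$, such that every CVT with $h\le h_0$ satisfies $X+Y\ge cE$ for one of them.

We call such a cutoff *good* for the CVT.

*Proof*
The outward normal component of $y-z_i$ equals $\ell/2$ on a face of $V_i$ and is non-negative on $\partial\Omega$. Applying the divergence theorem on each cell to $f\,(y-z_i)$ and to $\phi f\,(y-z_i)$ gives the first two claims.

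It remains to find a small ball $B_0$, from a fixed finite family, with $\int_{B_0}f\rho\ge cE$. We then take $\chi=1$ on $B_0$. On a torus, a finite cover suffices.

For convex $\Omega$, fix a small interior ball $B_0$ with centre $y_0$. Put $\eta=\exp(-\mu|y-y_0|^2/2)$ and $v=-\eta\,(y-y_0)$. The outward normal component of $v$ on $\partial\Omega$ is non-positive. Since $f$ is Lipschitz and the cells are centroidal,

$$0\ge\int_\Omega\operatorname{div}(f\rho v)=\sum_i\int_{V_i}\Big(f\operatorname{div}(\rho v)+2\rho\,(y-z_i)\cdot\big(v(y)-v(z_i)\big)\Big)$$

Now $Dv=\eta\,(\mu(y-y_0)(y-y_0)^{\mathsf T}-I)\ge-\eta I$. With $K=N+2+\operatorname{diam}\Omega\,\max|\nabla\log\rho|$, we obtain

$$\int_\Omega f\rho\,\eta\,(\mu|y-y_0|^2-K)\le ChE$$

Fix $\mu$ so that the bracket is at least $1$ outside $B_0$. Then $E\le C\int_{B_0}f\rho+ChE$, and the claim follows for small $h$. □

For unit vectors $a,\xi$, define real vectors $U',U''$ by

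$$U'_i+\mathrm iU''_i=\sqrt h\,\chi(z_i)\exp\big(\mathrm i\,\xi\cdot z_i/\sqrt h\big)$$

and put $A_\xi[a]=A[U'a]+A[U''a]$.

**Lemma 2.3**
Uniformly in $a$ and $\xi$, we have $A_\xi[a]=Q(a,\xi)+O(hE)$, where

$$Q(a,\xi)=\int(n\cdot\xi)^2\Big(\frac{\ell^2}4(n\cdot a)^2-(t\cdot a)^2\Big)d\nu$$

*Proof*
Write $\chi_i=\chi(z_i)$. For $y\in F$, using $\ell\le2h$,

$$\begin{aligned}(U'_i-U'_j)^2+(U''_i-U''_j)^2&=h(\chi_i-\chi_j)^2+4h\chi_i\chi_j\sin^2\frac{\ell\,n\cdot\xi}{2\sqrt h}\\&=\chi(y)^2\ell^2(n\cdot\xi)^2+O(h\ell^2)\end{aligned}$$

Apply Lemma 2.1 and bound the error by Lemma 2.2. □

For a stable CVT it follows that $Q(a,\xi)\ge-ChE$. Moreover, with $a_\pm=(e_1\pm e_2)/\sqrt2$, the definition of $\gamma(e)$ gives

$$\big|A_\xi[a_+]-A_\xi[a_-]\big|\le\gamma(e)\big(A_\xi[a_+]+A_\xi[a_-]\big)\tag{4}$$

## 3. A SIMPLEX BOUND FOR VORONOI FACES

This section uses neither stability nor the centroid condition. Only the generators in $2B$ matter, and we need only the bounds $f\le4h^2$ on $\frac32B$ and $\int_{\frac32B}f\le CE$.

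These bounds persist under small perturbations of the generators. Integrals of continuous functions against $\nu$ vary continuously, by dominated convergence on each bisector. We may therefore assume general position: any $N+1$ generators are affinely independent, and no $N+2$ lie on a sphere.

### 3.1. Integration over faces of all dimensions

A Delaunay simplex $s$ of dimension $j$ has a dual Voronoi face $s^*$ of dimension $N-j$. The facets of $s^*$ are the $\sigma^*$ with $\sigma=s\cup\{z\}$ Delaunay.

Let $|s|$ be the $j$-dimensional volume of $s$ (equal to $1$ if $j=0$), $c_s$ its circumcentre and $R_s$ its circumradius. On $s^*$ the vector $t=y-c_s$ is tangential and $f=R_s^2+|t|^2$. For a family of functions $g_s$ on $s^*$, define

$$\langle g\rangle_j=\binom Nj^{-1}\sum_{\dim s=j}|s|\int_{s^*}g_s\,\phi$$

For $j=N$ the integral means evaluation at $c_s$. In particular,

$$X=N\langle|t|^2\rangle_1,\qquad Y=N\langle R^2\rangle_1$$

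Let $\lambda_z$, $z\in\sigma$, be the barycentric coordinates of $c_\sigma$ in $\sigma$. They may be negative. We write $\approx$ for equality up to $O(hE)$.

**Lemma 3.1**
Let $0\le j<N$. If the $g_s$ are smooth and $|g_s|\le Cf$, then

$$\Big\langle g+\frac{t\cdot\nabla g}{N-j}\Big\rangle_j\approx\Big\langle\sum_{z\in\sigma}\lambda_z\,g_{\sigma\setminus z}\Big\rangle_{j+1}$$

*Proof*
Let $\sigma=s\cup\{z\}$ and let $H$ be the altitude of $z$ above $s$. The outward normal of $s^*$ along $\sigma^*$ points along this altitude, towards $z$. The normal component of $t$ on $\sigma^*$ is therefore the signed height of $c_\sigma$ above $s$, namely $\lambda_zH$. Since $|s|H=(j+1)|\sigma|$, the divergence theorem gives

$$\sum_s|s|\int_{s^*}\operatorname{div}(\phi g_st)=(j+1)\sum_\sigma|\sigma|\int_{\sigma^*}\phi\sum_{z\in\sigma}\lambda_zg_{\sigma\setminus z}\tag{5}$$

Divide by $(N-j)\binom Nj=(j+1)\binom N{j+1}$. This yields the claim, except for a term containing $g_s\,t\cdot\nabla\phi$. That term is at most $ChM_j(B)$ in absolute value, where

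$$M_j(B')=\sum_{\dim s=j}|s|\int_{s^*\cap B'}f$$

To bound $M_j$, use (5) with $g=f$, replacing $\phi$ by a non-negative bump equal to $1$ on $B'$ and supported in a slightly larger ball $B''$. Since $\sum\lambda_z=1$ and $t\cdot\nabla f=2|t|^2\le2f$, we get $M_{j+1}(B')\le CM_j(B'')$. Iterating over nested balls gives $M_j(B)\le CM_0(\frac32B)\le CE$. □

Let $D_\sigma$ be the mean squared edge length of $\sigma$, and let $\delta_\sigma$ be the distance between its circumcentre and its barycentre.

**Lemma 3.2**
For a simplex $\sigma$ of dimension $j\ge2$,

$$R_\sigma^2=\frac{j}{2(j+1)}D_\sigma+\delta_\sigma^2,\qquad\sum_{z\in\sigma}\lambda_zD_{\sigma\setminus z}=D_\sigma-\frac{4(j+1)}{j(j-1)}\,\delta_\sigma^2$$

*Proof*
Let $q_z$ be the squared distance from $z$ to the barycentre, and let $\bar q$ be the mean of the $q_z$. Expanding about the circumcentre gives $\bar q=R^2-\delta^2$ and $\sum\lambda_zq_z=R^2+\delta^2=\bar q+2\delta^2$.

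The squared edge lengths sum to $(j+1)^2\bar q$, and those at $z$ sum to $(j+1)(q_z+\bar q)$. Hence

$$D_\sigma=\frac{2(j+1)}j\,\bar q,\qquad D_{\sigma\setminus z}=\frac{2(j+1)}{j(j-1)}(j\bar q-q_z)$$

Both identities follow. □

### 3.2. The bound

With $H_{N+1}=1+\frac12+\dots+\frac1{N+1}$, define

$$\beta_N=\frac2{N(N+1)}\sum_{j=2}^N(N+1-j)\frac{j-1}{j+1}=1-\frac{4(N+2)H_{N+1}-8(N+1)}{N(N+1)}$$

Thus $\beta_2=1/9$, $\beta_3=7/36$ and $1-\beta_N\sim4\log N/N$. The first expression shows that $\beta_N<(N-1)/(N+1)$.

**Proposition 3.1**
We have $X\ge\beta_NY-ChE$.

*Proof*
Put $r_j=\langle R^2\rangle_j$ and $\tau_j=\langle|t|^2\rangle_j$, so that $\tau_N=0$. Lemma 3.1 with $g=f$ gives

$$\frac{N-j+2}{N-j}\,\tau_j\approx\tau_{j+1}+r_{j+1}-r_j$$

Multiply by $(N-j)(N-j+1)$ and sum over $1\le j<N$. The terms in $\tau$ telescope, and summation by parts yields

$$N(N+1)\,\tau_1\approx2\sum_{j=2}^N(N+1-j)(r_j-r_1)\tag{6}$$

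Next take $g=D$, which is allowed because $D_s\le4R_s^2\le4f$. Lemmas 3.1 and 3.2 give

$$\langle D\rangle_{j-1}\approx\langle D\rangle_j-\frac{4(j+1)}{j(j-1)}\langle\delta^2\rangle_j,\qquad2\le j\le N\tag{7}$$

Since $\langle D\rangle_1=4r_1$, it follows that $\langle D\rangle_j\ge4r_1-ChE$. By Lemma 3.2,

$$r_j-r_1\ge\frac{j-1}{j+1}\,r_1-ChE$$

Substitution in (6) completes the proof. □

In the plane we also need directional information. Let $\theta$ be the angle from $e_1$ to $n$, and put $W=\int f\cos4\theta\,d\nu$.

**Proposition 3.2**
For $N=2$, we have $2W\le13X-Y+ChE$. In general position, also $X-Y/9\approx2\langle\delta^2\rangle_2$.

*Proof*
Equations (6), (7) and Lemma 3.2 give

$$X\approx\big\langle\tfrac16R^2+\tfrac32\delta^2\big\rangle_2,\qquad Y\approx\big\langle\tfrac32R^2-\tfrac92\delta^2\big\rangle_2$$

This proves the second claim.

For the first, apply Lemma 3.1 with $j=1$ and $g_s=(R_s^2+|t|^2/3)\cos4\theta$. Consider the side of a triangle $\sigma$ opposite an angle $\alpha$. At the circumcentre,

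$$g_s=\tfrac13R^2(2-\cos2\alpha)\cos4\theta,\qquad|\sigma|\lambda=\tfrac12R^2\sin2\alpha$$

Consequently

$$W\approx\sum_\sigma\phi(c_\sigma)\frac{R_\sigma^4}3\sum_{\text{sides}}\big(2\sin2\alpha-\tfrac12\sin4\alpha\big)\cos4\theta$$

Write the vertices anticlockwise as $c_\sigma+R\zeta_l$ with $\zeta_l\in\mathbb C$, $|\zeta_l|=1$. On the side joining the first two, $e^{2\mathrm i\alpha}=\zeta_2/\zeta_1$ and $e^{4\mathrm i\theta}=\zeta_1^2\zeta_2^2$. Cyclic summation gives

$$\sum\sin4\alpha\;e^{4\mathrm i\theta}=0,\qquad\sum\sin2\alpha\;e^{4\mathrm i\theta}=\frac{(\zeta_1-\zeta_2)(\zeta_2-\zeta_3)(\zeta_3-\zeta_1)(\zeta_1+\zeta_2+\zeta_3)}{2\mathrm i}$$

The product of the three differences has modulus $4|\sigma|/R^2$, and $|\zeta_1+\zeta_2+\zeta_3|=3\delta/R$. Thus $W\le4\langle R\delta\rangle_2+ChE$, and

$$13X-Y-2W\ge\tfrac23\big\langle(R-6\delta)^2\big\rangle_2-ChE\ge-ChE\qquad\square$$

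## 4. LIMITS OF DECOUPLED SOLVERS

### 4.1. Theoretical analysis

Define

$$\gamma_N=\frac{N-1+\beta_N}{2(N-1)-N\beta_N},\qquad\kappa_N=\frac{1+\gamma_N}{1-\gamma_N}=\frac{3-\beta_N}{1-\frac{N+1}{N-1}\beta_N},\qquad\kappa'_N=\frac{1+\beta_N}{1-\beta_N}$$

Then $\gamma_N<1$, $\gamma_2=5/8$ and $\kappa_2=13/3$. Both $\kappa_N$ and $\kappa'_N$ are asymptotic to $N/(2\log N)$.

**Theorem 4.1**
For $\Omega$ and $\rho$ as in Section 2.1, every stable CVT with $h\le h_0$ satisfies

$$\gamma^*:=\sup_e\gamma(e)\ge\gamma_N-Ch$$

Every scalar preconditioner $P$ satisfies $\operatorname{cond}(P,A)\ge\kappa_N-Ch$.

*Proof*
Choose the frame uniformly at random, so that $(a_+,a_-)$ is a uniformly random orthonormal pair. For orthonormal $n,w$, the means of

$$(n\cdot a_+)^4,\quad(n\cdot a_+)^2(w\cdot a_+)^2,\quad(n\cdot a_+)^2(n\cdot a_-)^2,\quad(n\cdot a_+)^2(w\cdot a_-)^2$$

are respectively $3$, $1$, $1$ and $(N+1)/(N-1)$, each divided by $N(N+2)$. Hence

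$$\mathbb E\,Q(a_+,a_+)=\frac{3Y-X}{N(N+2)},\qquad\mathbb E\,Q(a_-,a_+)=\frac{Y-\frac{N+1}{N-1}X}{N(N+2)}$$

Put $p=Y+X/(N-1)$ and $q=2Y-NX/(N-1)$. Averaging (4) with $\xi=a_+$ and using Lemma 2.3 gives $p\le\gamma^*q+ChE$. By the definition of $\gamma_N$,

$$\frac{1+N\gamma_N}{N-1}\,(X-\beta_NY)=p-\gamma_Nq\le(\gamma^*-\gamma_N)\,q+ChE\tag{8}$$

The same average with $1$ in place of $\gamma^*$ gives $p\le q+ChE$. For a good cutoff $p\ge cE$, so $q\ge cE/2$ when $h$ is small. The left side of (8) is at least $-ChE$ by Proposition 3.1. This proves the first claim, and the second follows from (3). □

Favourable axes can lower the coupling, as Section 4.2 shows, but only to a limited extent.

**Theorem 4.2**
Under the same assumptions, the following hold in every frame $e$.

(a) Every preconditioner $P$ decoupled in $e$ satisfies $\operatorname{cond}(P,A)\ge\kappa'_N-Ch$.

(b) If $N=2$, then $\gamma(e)\ge3/8-Ch$.

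*Proof*
Fix a good cutoff.

(a) Let $\xi=N^{-1/2}\sum_p\varepsilon_pe_p$ with independent uniform signs, and let $a$ be an independent copy of $\xi$. By (2),

$$A_\xi[\xi]\le\operatorname{cond}(P,A)\,A_\xi[a]$$

Directly from the definition of $Q$,

$$N^2\,\mathbb E\,Q(a,\xi)=\sum_{p,q}Q(e_p,e_q)=Y-X$$

By stability, each term of this sum is at least $-ChE$. Hence $\sum_pQ(e_p,e_p)\le Y-X+ChE$.

For any vector $w$,

$$N^2\,\mathbb E\,(n\cdot\xi)^2(w\cdot\xi)^2=|w|^2+2(n\cdot w)^2-2\sum_p(n\cdot e_p)^2(w\cdot e_p)^2$$

Taking $w=n$ and $w=t$, we find

$$N^2\,\mathbb E\,Q(\xi,\xi)=3Y-X-2\sum_pQ(e_p,e_p)\ge X+Y-ChE$$

Therefore

$$X+Y-ChE\le\operatorname{cond}(P,A)\,(Y-X+ChE)$$

Proposition 3.1 gives $Y-X\le(X+Y)/\kappa'_N+ChE$. Dividing by $X+Y\ge cE$ proves (a).

(b) Substituting $n=(\cos\theta,\sin\theta)$ gives

$$\begin{aligned}Q(a_+,a_+)+Q(a_-,a_-)&=\tfrac14(3Y-X-W)\\Q(a_-,a_+)+Q(a_+,a_-)&=\tfrac14(Y-3X+W)\\Q(e_1,e_2)+Q(e_2,e_1)&=\tfrac14(Y-3X-W)\end{aligned}$$

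By stability, the last two lines are at least $-ChE$. Adding them shows that $Y\ge3X-ChE$, and hence $Y-X\ge cE$.

Adding (4) for $\xi=a_+$ and $\xi=a_-$ gives

$$\tfrac12(X+Y-W)\le\gamma(e)(Y-X)+ChE$$

On the other hand,

$$4(X+Y-W)=3(Y-X)+2(Y-3X-W)+(13X-Y-2W)$$

The last two brackets are at least $-ChE$, by stability and Proposition 3.2. Thus $\frac38(Y-X)\le\gamma(e)(Y-X)+ChE$, which proves (b). □

**Corollary 4.3**
Let $N=2$ and $h\le h_0$.

(a) At a CVT with $A>0$, the linearization of Algorithm 2.1 has spectral radius at least $9/64-Ch$ in every frame, and at least $25/64-Ch$ in some frame.

(b) At a stable CVT with a unique Delaunay triangulation, every cutoff satisfies

$$\sum_\sigma|\sigma|\,\phi(c_\sigma)\,\delta_\sigma^2\le C\big(|\gamma^*-\tfrac58|+h\big)E$$

*Proof*
Part (a) follows from the two theorems. Part (b) follows from (8), the bound $|q|\le CE$ and Proposition 3.2. □

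A triangle has $\delta=0$ exactly when it is equilateral. So $\gamma^*$ can be close to $5/8$ only if the interior Delaunay triangles are nearly equilateral in this mean square sense.

### 4.2. Sharpness and examples

Let $\rho=1$, $\Omega=\mathbb R^N/\Lambda$, and take the generators $r^{-1}\Lambda$ with an integer $r\ge3$. This is a CVT, and $h\to0$ as $r\to\infty$.

Each face is symmetric about the midpoint of its Delaunay edge $v$, and translations lie in the kernel of $A$. Formula (1) therefore takes the bond form (compare Reference [8])

$$A[u]=\sum_F(u_i-u_j)^{\mathsf T}K_v(u_i-u_j),\qquad K_v=\frac1\ell\int_F\Big(\frac{\ell^2}4nn^{\mathsf T}-tt^{\mathsf T}\Big)$$

Its Fourier symbol is the real symmetric matrix $\hat A(\xi)=\sum_vs_vK_v$. Here $s_v=|1-e^{\mathrm i\xi\cdot v}|^2$, and one vector is taken from each pair $\pm v$. The graph Laplacian $L[u]=\sum_F|u_i-u_j|^2$ is scalar, with symbol $\sum_vs_vI$.

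**Theorem 4.4**
For every $r\ge3$, the hexagonal lattice and the $E_8$ lattice give stable CVTs, with

$$\operatorname{cond}(L,A)\le\frac{13}3\qquad\text{and}\qquad\operatorname{cond}(L,A)\le\frac{11641}{2007}<5.81$$

respectively. For the hexagonal lattice, $\gamma(e)\le5/8$ in every frame.

Theorem 4.1 is therefore sharp for $N=2$. For $N=8$ its bound $\kappa_8=5.724\ldots$ is within $1.4\%$ of the best possible.

*Proof*
We use three classical properties shared by the two lattices (see Reference [16]).

1. The Delaunay edges dual to facets are the minimal vectors.
2. The point group $G$ is transitive on them, and the stabilizer of $v$ acts irreducibly on $v^\perp$.
3. The lattice contains a regular $N$-simplex $\sigma$ whose edges are minimal vectors. For $E_8$ this comes from the sublattice $A_8$.

By the second property, $K_v$ is a fixed positive multiple of

$$nn^{\mathsf T}-\frac{\beta}{N-1}(I-nn^{\mathsf T})$$

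where $\beta$ is the mean of $4|t|^2/\ell^2$ over a face.

Let $b$ be the barycentre of $\sigma$, and fix a unit vector $a$ and $g\in G$. The numbers $c_x=a\cdot g(x-b)$, $x\in\sigma$, sum to zero. Hence

$$0\le\Big|\sum_xc_xe^{\mathrm i\xi\cdot gx}\Big|^2=-\sum_{\{x,x'\}}c_xc_{x'}\,s_{g(x-x')}$$

For one edge put $v=g(x-x')$ and $w=g\big((x+x')/2-b\big)$. Then

$$-c_xc_{x'}=\tfrac14(a\cdot v)^2-(a\cdot w)^2,\qquad w\perp v,\qquad|w|^2=\frac{N-1}{4(N+1)}\ell^2$$

Averaging over those $g$ which give the same $v$ turns $-c_xc_{x'}$ into $\ell^2\big((N+2)(a\cdot n)^2-1\big)/(4(N+1))$. Summation over $G$ thus yields the first of the inequalities

$$\frac1{N+2}\sum_vs_v\le\sum_vs_v(a\cdot n)^2\le\frac3{N+2}\sum_vs_v$$

The second follows by applying the first to an orthonormal basis of $a^\perp$.

Up to a common positive factor, the eigenvalues of $\hat A(\xi)$ therefore lie between

$$\Big(1-\frac{N+1}{N-1}\beta\Big)\sum_vs_v\qquad\text{and}\qquad(3-\beta)\sum_vs_v$$

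For the honeycomb, a face has length $\ell/\sqrt3$, so $\beta=1/9$. The ratio is $13/3$, and (3) gives $\gamma(e)\le5/8$.

For $E_8$ with unit covolume, $\ell^2=2$ and $\int_Vf=929/1620$ [16]. By the divergence theorem, the mean of $f$ on a face is $\frac{10}8\cdot\frac{929}{1620}$. Hence $\beta=281/648$, and the ratio is $11641/2007$. □

*Favourable axes.* Consider the planar lattice with Delaunay edges proportional to $v_1=(2,0)$, $v_2=(-1,2)$ and $v_3=(-1,-2)$.

The $s_{v_l}$ are the squared sides of the triangle with vertices $1$, $e^{\mathrm i\xi\cdot v_1}$, $e^{\mathrm i\xi\cdot(v_1+v_2)}$, which is an affine image of a lattice triangle. Hence $s_{v_l}=(g\cdot v_l)^2+(g'\cdot v_l)^2$ for some $g,g'\in\mathbb R^2$. The ratios $|F|/\ell$ are $3/4$, $1/2$ and $1/2$. It follows that $\hat A(\xi)$ is proportional to a sum of two matrices of the form

$$\begin{pmatrix}38g_1^2+8g_2^2&26g_1g_2\\26g_1g_2&5g_1^2+47g_2^2\end{pmatrix}$$

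By the Cauchy–Schwarz inequality, this CVT is stable and

$$\gamma(e)\le\frac{26}{\sqrt{1786}+\sqrt{40}}<0.536$$

in the standard frame. So $3/8$ cannot be replaced by $5/8$ in Theorem 4.2(b).

*The role of stability.* For the square lattice aligned with the axes, all $K_v$ are diagonal, so $A_{12}=0$. However, $K_v$ is proportional to $\operatorname{diag}(1,-1/3)$ on horizontal edges, and sliding the columns lowers the energy. The coordinates can thus decouple completely at a saddle point.

Table I lists some values of the constants.

**Table I.** The constants of Proposition 3.1 and Theorems 4.1 and 4.2, rounded.

| $N$ | $\beta_N$ | $\gamma_N$ | $\kappa_N$ | $\kappa'_N$ |
|---|---|---|---|---|
| 2 | 0.111 | 0.625 | 4.33 | 1.25 |
| 3 | 0.194 | 0.642 | 4.59 | 1.48 |
| 8 | 0.428 | 0.703 | 5.72 | 2.50 |
| 24 | 0.672 | 0.792 | 8.63 | 5.10 |
| 100 | 0.870 | 0.900 | 18.95 | 14.39 |

## 5. CONCLUSION

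For fine stable CVTs with a smooth positive density on a convex domain or flat torus, the geometry of Voronoi faces forces a definite coupling between coordinates. In the plane, the periodic honeycomb has the best possible worst-axes BGS factor, $25/64$, and the best possible scalar condition number, $13/3$, as the cell size tends to zero. In the same limit, every decoupled preconditioner in dimension $N$ has condition number at least $(1+o(1))N/(2\log N)$. Avoiding this growth requires a preconditioner that couples the coordinates.

Three questions remain open. Sharpness is proved here on a torus, and boundaries may force larger constants. The best planar constant for freely chosen axes lies between $3/8$ and $0.536$. Finally, we do not know whether the logarithm in the high-dimensional bound can be removed.

## REFERENCES

1. Du Q, Faber V, Gunzburger M. Centroidal Voronoi tessellations: applications and algorithms. *SIAM Review* 1999; **41**:637–676.
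2. Lloyd S. Least squares quantization in PCM. *IEEE Transactions on Information Theory* 1982; **28**:129–137.
3. Du Q, Emelianenko M. Acceleration schemes for computing centroidal Voronoi tessellations. *Numerical Linear Algebra with Applications* 2006; **13**:173–192.
4. Hateley J, Wei H, Chen L. Fast methods for computing centroidal Voronoi tessellations. *Journal of Scientific Computing* 2015; **63**:185–212.
5. Axelsson O, Gustafsson I. Iterative methods for the solution of the Navier equations of elasticity. *Computer Methods in Applied Mechanics and Engineering* 1978; **15**:241–258.
6. Blaheta R. Displacement decomposition–incomplete factorization preconditioning techniques for linear elasticity problems. *Numerical Linear Algebra with Applications* 1994; **1**:107–128.
7. Caglioti E, Golse F, Iacobelli M. Quantization of measures and gradient flows: a perturbative approach in the 2-dimensional case. 2018, arXiv:1607.01198.
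8. Luo S, Xie B. On sharp stability of the BCC quantizer. 2026, arXiv:2610.26553.
9. Aydın AD, Iacobelli M. Local crystallization in three-dimensional quantization. 2026, arXiv:2610.28547.
10. Rogers CA. The packing of equal spheres. *Proceedings of the London Mathematical Society (3)* 1958; **8**:609–620.
11. Conway JH, Sloane NJA. A lower bound on the average error of vector quantizers. *IEEE Transactions on Information Theory* 1985; **31**:106–109.
12. Hirani AN, Kalyanaraman K, VanderZee EB. Delaunay Hodge star. *Computer-Aided Design* 2013; **45**:540–544.
13. Edelsbrunner H, Glazyrin A, Musin OR, Nikitenko A. The Voronoi functional is maximized by the Delaunay triangulation in the plane. *Combinatorica* 2017; **37**:887–910.
14. Liu Y, Wang W, Lévy B, Sun F, Yan D-M, Lu L, Yang C. On centroidal Voronoi tessellation: energy smoothness and fast computation. *ACM Transactions on Graphics* 2009; **28**(4):101.
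15. Eijkhout V, Vassilevski P. The role of the strengthened Cauchy–Buniakowskii–Schwarz inequality in multilevel methods. *SIAM Review* 1991; **33**:405–419.
16. Conway JH, Sloane NJA. *Sphere Packings, Lattices and Groups* (3rd edn), Chapters 4 and 21. Springer: New York, 1999.
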